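\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]

\title{Approximation by Mixture Quantiles via Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the approximation theorem of Peng and
Uryasev: products of I-splines and B-splines, under the sign constraint that
prevents quantile crossing, uniformly approximate every continuous function that
is nondecreasing in the confidence level. We keep one I-spline in each interval
of a coarse grid and use it to interpolate the target. The coefficients are
increments of the target, so they are nonnegative. The values are averages of
nearby values of the target, so the error is small. No derivative, integration
identity for splines, or earlier approximation theorem is used. The proof gives
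an explicit error bound and does not require nested knots.
\end{abstract}

\section{INTRODUCTION}

This paper concerns the approximation of a conditional quantile function
$G(p,\bm x)$, where $p\in[0,1]$ is a confidence level and $\bm x$ is a vector of
factors. The Factor Model of Mixture Quantiles of \citet{PU} represents it as
$\sum_{i,j}a_{ij}Q_i(p)B_j(\bm x)$, where $Q_0=1$, the other $Q_i$ are
I-splines, and the $B_j$ are B-splines. The constraint $a_{ij}\ge0$ for $i\ge1$
keeps quantiles from crossing. Their Theorem~5.1 states that, despite this
constraint, the model becomes dense among continuous conditional quantile
functions as the mesh size tends to zero.

The paper contributes the following.
\begin{itemize}
\item We prove the theorem with one explicit approximant and one telescoping sum
(Appendix~\ref{sec_spline_proof}).
\item We bound the error by the modulus of continuity of $G$, for arbitrary
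knots (Section~\ref{sec_theorem}).
\item We treat both the spline model and the cell-by-cell model in whose
notation the theorem was stated (Section~\ref{sec_model}). The same formula
serves for both (Appendix~\ref{sec_cell_proof}).
\end{itemize}

The idea is to discard most of the basis. Neighboring I-splines rise on
overlapping intervals, and one needs information about the overlap to use them
all. I-splines that rise one after another can be handled exactly like the ramps
of piecewise linear interpolation.

\section{LITERATURE REVIEW}

\textit{Nonnegative spline approximation} underlies the original proof.
\citet[Appendix~B]{PU} approximate $\partial G/\partial p$ using a density
theorem of \citet{Papp}, integrate in $p$, and approximate the constant of
integration by a second spline. Since $G$ is only assumed continuous, this
argument also needs a preliminary smoothing step. Error rates for univariate
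monotone splines go back at least to \citet{DeVore}.

\textit{Variation diminishing approximation} \citep{MS,deBoor} gives the simplest
earlier route that we know. We have not seen it written out for this theorem,
but it combines standard facts. One introduces B-splines $\widetilde N_l(p)$ of
the same degree as the I-splines, and takes samples of $G$ as the coefficients
of $\widetilde N_l(p)B_j(\bm x)$. To show that the result lies in the model, one
sums by parts and applies, with suitable indexing, the identity
\begin{equation}\label{eq_tail}
Q_i=\sum_{l\ge i}\widetilde N_l .
\end{equation}
This identity follows from the differentiation formula for B-splines. It is used
to pass between monotone B-spline models and I-spline models by
\citet[equation~(4.2)]{WZ} and \citet{Shovon}.

\textit{Bernstein quantile models} use ordered samples of $G$ in the same way;
see \citet{WSY} for a recent analysis. There the degree tends to infinity, while
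here it is fixed.

\textit{Sums of sigmoidal functions} weighted by increments of the target are a
standard tool in constructive approximation by neural networks \citep{CCL,CS}.
Closest to our construction are the interpolation operators of
\citet{C14,C15}, which are built from ramps and from integrated central
B-splines. Joining data by monotone pieces is older still \citep{Passow}. We
borrow this device, together with the usual averaging by a partition of unity.
Our observation is that every sufficiently fine I-spline basis already contains
the ramps that the device needs.

\paragraph{Comparison}
Relative to the original proof, ours removes \textit{(i)} smoothing and
differentiation of the target, \textit{(ii)} the density theorem for nonnegative
splines, and \textit{(iii)} the separate approximation of the location term.
Relative to the variation diminishing route, it keeps the averaging estimate and
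removes \textit{(iv)} the auxiliary basis $\widetilde N_l$, \textit{(v)} the
differentiation formula and identity \eqref{eq_tail}, and \textit{(vi)} the
change of basis. The price is a sampling grid that is coarser by a factor
depending on the spline order. We do not seek higher rates for smooth targets.

\section{MODEL DESCRIPTION}\label{sec_model}

This section fixes the bases and the two forms of the model.
\begin{itemize}
\item $\mathcal X=$ domain of factors, a product of nondegenerate compact
intervals
\item $T=$ subdivision of $[0,1]\times\mathcal X$, given by finitely many knots
in each coordinate, including the endpoints
\item $\|T\|=$ mesh size, the largest gap between adjacent knots
\item $N_1,\dots,N_I=$ B-splines in the variable $p$
\item $B_1,\dots,B_J=$ tensor-product B-splines in the variable $\bm x$
\item $r=$ largest order (degree plus one) of the univariate B-splines
\end{itemize}

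\subsection{Basis Functions}

The orders do not depend on $T$. They are at least two in the factor coordinates,
so that the $B_j$ are continuous. As usual, each end knot is repeated as many
times as the order. The first B-spline then equals one at the left endpoint, and
the last equals one at the right endpoint. We use the following elementary
property \citep[Chapter~IX]{deBoor}.
\begin{itemize}
\item[(B)] In each coordinate, the B-splines are nonnegative, they sum to one,
and each vanishes outside an interval of length at most $r\|T\|$.
\end{itemize}
By taking products, the $B_j$ are nonnegative, they sum to one, and each
vanishes outside a box with sides at most $r\|T\|$.

The I-splines \citep{Ramsay} are the normalized integrals
\begin{equation}\label{eq_ispline}
Q_i(p)=\frac{\int_0^pN_i(u)\,\mathrm du}{\int_0^1N_i(u)\,\mathrm du},
\qquad i=1,\dots,I .
\end{equation}
Each is continuous and nondecreasing, with $Q_i(0)=0$ and $Q_i(1)=1$. We set
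$Q_0=1$.

\subsection{Two Forms of the Model}

\paragraph{Spline model}
Let $\mathcal S(T)$ be the set of functions
\begin{equation}\label{eq_model}
\sum_{i=0}^I\sum_{j=1}^Ja_{ij}Q_i(p)B_j(\bm x),
\qquad a_{ij}\ge0\ \text{ for } i\ge1 .
\end{equation}
\citet{PU} also include $B_0=1$. This gives the same set, because the $B_j$ sum
to one.

\paragraph{Piecewise model}
The original theorem is phrased in terms of a basis rescaled to each cell. Fix
any reference subdivision $T_*$. Let $\mathcal P(T)$ be the set of continuous
functions whose restriction to each closed cell of $T$ belongs to
$\mathcal S(T_*)$, once the cell is mapped onto $[0,1]\times\mathcal X$ by an
increasing affine change of each coordinate.

\paragraph{Sign of the location term}
The coefficients $a_{0j}$ are unrestricted, as in \citet[Section~3.2]{PU}. If
they too were required to be nonnegative, only nonnegative targets could be
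approximated. The last assertion of Theorem~\ref{thm} covers that convention.

\section{APPROXIMATION THEOREM}\label{sec_theorem}

Both forms of the model are dense, with the same error bound. Appendix
\ref{sec_proof} contains the complete argument.

Write $\mathcal G$ for the cone of continuous functions on $[0,1]\times\mathcal X$
that are nondecreasing in $p$, equipped with the uniform norm. A subcone is a
subset closed under multiplication by nonnegative scalars. The modulus of
continuity of $G$ is
\[
\omega_G(\delta)=\sup\{|G(\bm z)-G(\bm z')|:\|\bm z-\bm z'\|_\infty\le\delta\}.
\]

\begin{theorem}\label{thm}
Let $\mathcal C$ stand for either $\mathcal S$ or $\mathcal P$. Each
$\mathcal C(T)$ is a convex subcone of $\mathcal G$. If $m$ is a positive
integer and $2r\|T\|\le1/m$, then for every $G\in\mathcal G$ there is
$F\in\mathcal C(T)$ with
\begin{equation}\label{eq_bound}
\|F-G\|_\infty\le\omega_G(1/m).
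\end{equation}
Consequently, $\bigcup_n\mathcal C(T_n)$ is a dense subcone of $\mathcal G$
whenever $\|T_n\|\to0$. If $G\ge0$, all coefficients of $F$ can be taken
nonnegative.
\end{theorem}

Theorem~5.1 of \citet{PU} is the density assertion for asymptotically nested
sequences $(T_n)$.

\section{CONCLUSION}

The approximation property of mixture quantiles follows from interpolation with
a subset of the I-spline basis. Monotonicity of the target gives the signs of
the coefficients, and continuity gives the error bound. The polynomial form of
the basis plays no role: the argument needs only ramps that rise on short
intervals and a partition of unity with small supports.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(1992)]{CCL}
Chen, T., H.~Chen, and R.-W. Liu (1992).
A constructive proof and an extension of Cybenko's approximation theorem.
In \emph{Computing Science and Statistics}, 163--168. Springer.

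\bibitem[Costarelli(2014)]{C14}
Costarelli, D. (2014).
Interpolation by neural network operators activated by ramp functions.
\emph{Journal of Mathematical Analysis and Applications} 419, 574--582.

\bibitem[Costarelli(2015)]{C15}
Costarelli, D. (2015).
Neural network operators: constructive interpolation of multivariate functions.
\emph{Neural Networks} 67, 28--36.

\bibitem[Costarelli and Spigler(2013)]{CS}
Costarelli, D. and R.~Spigler (2013).
Constructive approximation by superposition of sigmoidal functions.
\emph{Analysis in Theory and Applications} 29, 169--196.

\bibitem[de~Boor(2001)]{deBoor}
de~Boor, C. (2001).
\emph{A Practical Guide to Splines} (revised ed.). Springer.

\bibitem[DeVore(1977)]{DeVore}
DeVore, R.~A. (1977).
Monotone approximation by splines.
\emph{SIAM Journal on Mathematical Analysis} 8, 891--905.

\bibitem[Marsden and Schoenberg(1966)]{MS}
Marsden, M. and I.~J. Schoenberg (1966).
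On variation diminishing spline approximation methods.
\emph{Mathematica (Cluj)} 8(31), 61--82.

\bibitem[Papp(2011)]{Papp}
Papp, D. (2011).
\emph{Optimization Models for Shape-Constrained Function Estimation Problems
Involving Nonnegative Polynomials and Their Restrictions}.
Ph.D. thesis, Rutgers University.

\bibitem[Passow(1974)]{Passow}
Passow, E. (1974).
Piecewise monotone spline interpolation.
\emph{Journal of Approximation Theory} 12, 240--241.

\bibitem[Peng and Uryasev(2025)]{PU}
Peng, C. and S.~Uryasev (2025).
Nonparametric distributional regression via quantile regression.
In \emph{AISTATS 2025}. arXiv:2301.13843.

\bibitem[Ramsay(1988)]{Ramsay}
Ramsay, J.~O. (1988).
Monotone regression splines in action.
\emph{Statistical Science} 3, 425--441.

\bibitem[Shovon et~al.(2026)]{Shovon}
Shovon, M.~S.~H., M.~R.~U. Rahman, M.~A.~M. Chowdhury, Y.~Min, J.~Choi, and
M.~Sung (2026).
I-SplineFlow: learning monotone spline stochastic interpolant schedulers for
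few-step generation. arXiv:2609.27963.

\bibitem[Wang et~al.(2026)]{WSY}
Wang, C., Y.~Song, and Y.~Yang (2026).
Identifiable conditional generative models with monotone Bernstein networks.
arXiv:2612.09302.

\bibitem[Wu and Zhang(2012)]{WZ}
Wu, Y. and Y.~Zhang (2012).
Partially monotone tensor spline estimation of the joint distribution function
with bivariate current status data.
\emph{Annals of Statistics} 40, 1609--1636.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section*{Supplementary Materials}

\section{Proof of Theorem \ref{thm}}\label{sec_proof}

\subsection{Spline Model}\label{sec_spline_proof}

\begin{proof}
Every function \eqref{eq_model} is continuous and nondecreasing in $p$, and
nonnegative combinations preserve the sign constraint. So $\mathcal S(T)$ is a
convex subcone of $\mathcal G$.

Put $p_k=k/m$. For $k=1,\dots,m$, property (B) gives a B-spline $N_i$ that is
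nonzero at the midpoint of $[p_{k-1},p_k]$. It vanishes outside this interval,
because $r\|T\|\le1/(2m)$. By \eqref{eq_ispline}, its I-spline, which we call
$R_k$, satisfies
\begin{equation}\label{eq_ramp}
R_k=0\ \text{ on }[0,p_{k-1}],\qquad 0\le R_k\le1,\qquad
R_k=1\ \text{ on }[p_k,1].
\end{equation}
Choose points $\bm x_j$ with $B_j(\bm x_j)>0$, and define
\begin{equation}\label{eq_F}
F(p,\bm x)=\sum_jB_j(\bm x)\Bigl[G(0,\bm x_j)
+\sum_{k=1}^m\bigl(G(p_k,\bm x_j)-G(p_{k-1},\bm x_j)\bigr)R_k(p)\Bigr].
\end{equation}
The increments of $G$ are nonnegative, so $F\in\mathcal S(T)$. If $G\ge0$, the
location coefficients $G(0,\bm x_j)$ are nonnegative too.

For $p\in[p_{k-1},p_k]$, the inner sum telescopes by \eqref{eq_ramp}:
\[
F(p,\bm x)=\sum_jB_j(\bm x)
\Bigl[\bigl(1-R_k(p)\bigr)G(p_{k-1},\bm x_j)+R_k(p)\,G(p_k,\bm x_j)\Bigr].
\]
By (B), this is a convex combination, and $B_j(\bm x)>0$ implies
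$\|\bm x_j-\bm x\|_\infty\le1/m$. Thus $F(p,\bm x)$ is an average of values of
$G$ at points within $1/m$ of $(p,\bm x)$, which proves \eqref{eq_bound}.
Density follows, since $\omega_G(1/m)\to0$ by uniform continuity and, for each
$m$, we have $2r\|T_n\|\le1/m$ for all large $n$.
\end{proof}

\subsection{Piecewise Model}\label{sec_cell_proof}

\begin{proof}
A continuous function that is nondecreasing in $p$ on each closed cell belongs
to $\mathcal G$. So $\mathcal P(T)$ is a convex subcone of $\mathcal G$. We use
\eqref{eq_F} again, with the following ramps and weights. A star marks the basis
functions of $T_*$.

For each $k$, take a knot interval $[u,v]$ of $T$ that contains the midpoint of
$[p_{k-1},p_k]$. It lies inside $[p_{k-1},p_k]$. Let $R_k(p)$ equal
$Q_1^*\bigl((p-u)/(v-u)\bigr)$ on $[u,v]$, zero to the left, and one to the
right. Then $R_k$ is continuous and satisfies \eqref{eq_ramp}.

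In each factor coordinate, let $\varphi$ be the last B-spline of $T_*$. It equals
zero at the left endpoint and one at the right endpoint, and $1-\varphi$ is the
sum of the other B-splines. To each knot $t$ of $T$ in this coordinate attach a
hat function: the rescaled $\varphi$ on the knot interval ending at $t$, the
rescaled $1-\varphi$ on the one starting at $t$, and zero elsewhere. An end knot
has only one of the two pieces. Use the tensor products of these hats in place
of the $B_j$. They are continuous and nonnegative, they sum to one, and each
vanishes outside a box with sides at most $2\|T\|\le1/m$.

The resulting $F$ is continuous. On each rescaled cell, every $R_k$ is $0$,
$Q_0^*$ or $Q_1^*$, and every product of hats is a possibly empty sum of the
$B_j^*$. Hence $F\in\mathcal P(T)$, with all coefficients nonnegative if
$G\ge0$. The last paragraph of Appendix~\ref{sec_spline_proof} now applies
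unchanged.
\end{proof}

\end{document}
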